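# Economic Lot-Sizing with Start-Up Costs: The Effect of Down Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $(l,S,T)$-inequalities describe the convex hull of uncapacitated lot-sizing with start-up costs in a model that allows a running machine to be started again. We ask what they achieve when runs have minimum length $U$ and the machine must rest for at least $D\ge1$ periods between runs. Together with the standard up and down time inequalities, they solve the problem for $D=1$ and every $U$, provided the set-up and start-up costs are nonnegative. For $D\ge2$, nonnegative costs and $n\ge2(U+D)$ periods, the worst-case ratio of the integer optimum to the linear programming optimum is $D^{\Theta(n/(U+D))}$. For fixed $k$ and large $n$, the same holds for a plant location formulation that convexifies every $k$ demands jointly. Finally, for all $U$ and $D$, unit demands and a suitable horizon, any finite set of nonnegative integers occurs among the production coefficients of a single facet.

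**Keywords:** Economic Lot-Sizing, Minimum Up and Down Times, Integrality Gap, Plant Location, Facets

**AMS subject classification:** 90B30, 90C57

## 1. Introduction

In the economic lot-sizing problem with start-up costs (ELSS), one pays for every period in which the machine is set up, and once more for every run of such periods. Machines often obey two further rules. A run must last at least $U$ periods, and two runs must be separated by at least $D$ idle periods. We call the resulting problem ELSS$(U,D)$.

Both halves of this problem have known polyhedral descriptions. Extending Barany, Van Roy and Wolsey [1] and Wolsey [11], van Hoesel, Wagelmans and Wolsey [4] proved that the $(l,S,T)$-inequalities give the convex hull of ELSS. They deduced that a plant location formulation solves it. The convex hull of the on/off sequences with minimum up and down times was found by Malkin [7] and by Rajan and Takriti [10], and Queyranne and Wolsey [9] treat time-varying lower and upper bounds. We know of no earlier study of whether the two descriptions can be combined.

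The question arises even for $U=D=1$. The model of [4] forces a start-up when the machine is switched on, but permits one at any time. In effect its down time is zero. So what remains of its theory when a start-up has to be preceded by a stop?

For nonnegative costs the answer depends on $D$. In Section 3 we show that the combined linear program solves ELSS$(U,1)$ for every $U$. For $D\ge2$, its worst-case ratio $\Gamma$ over $n$ periods satisfies

$$D^{\lfloor (n-1)/(U+2D-2)\rfloor}\ \le\ \Gamma\ \le\ 16N^2D^{N+2},\qquad N=\lceil n/(U+D)\rceil .$$

For $U=1$, raising the down time from one period to two therefore changes the ratio from $1$ to $2^{n/3}$, up to a polynomial factor. The bad instances have strongly time-varying costs and demands. In Section 4 we show that the ratio remains exponential for plant location formulations that treat any fixed number of demands jointly and exactly.

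The convex hull itself changes already at $U=D=1$. The production variables have coefficients $0$ and $1$ in the $(l,S,T)$-inequalities. In Section 5 we construct facets with arbitrarily prescribed production coefficients, and facets whose coefficients are exponential in $n$, although all demands equal one. General integer coefficients are known in lot-sizing with backlogging (Küçükyavuz and Pochet [6]). Here they come merely from forbidding superfluous start-ups.

Our main tool is a decomposition of a fractional schedule into a chain of runs. It uses cumulative start-up and switch-off variables, as in [9]. Writing a location problem as a balanced covering problem is a classical device; see Hoffman, Kolen and Sakarovitch [5].

## 2. Formulation of ELSS$(U,D)$; chains of runs

We write $[a,b]=\{a,\dots,b\}$, $v(S)=\sum_{i\in S}v_i$ and $v[a,b]=v([a,b])$. Period $i\in[1,n]$ has demand $d_i\ge0$, unit production cost $p_i$, unit holding cost $h_i$, set-up cost $f_i$ and start-up cost $g_i$. The variables are the production $x_i$, the set-up $y_i$ and the start-up $z_i$, with $y_i=z_i=0$ for $i\le0$. The inventory is $s_i=x[1,i]-d[1,i]$.

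For integers $U,D\ge1$, the problem is to minimize $\sum_i(p_ix_i+h_is_i+f_iy_i+g_iz_i)$ with $y,z$ binary and, for all $i\in[1,n]$,

$$x[1,n]=d[1,n],\qquad x_i\ge0, \tag{2.1}$$

$$x[1,i]\ge d[1,i],\qquad x_i\le d[i,n]\,y_i, \tag{2.2}$$

$$y_i\le y_{i-1}+z_i,\qquad z_i\ge0, \tag{2.3}$$

$$z[i-U+1,i]\le y_i, \tag{2.4}$$

$$y_{i-D}+z[i-D+1,i]\le1. \tag{2.5}$$

Let $X$ be the set of solutions. Period $i$ is *on* if $y_i=1$, and a *run* is a maximal interval of on-periods. For binary vectors, (2.3)–(2.5) say that $z_i=y_i(1-y_{i-1})$, that every run has at least $U$ periods or ends in $n$, and that at least $D$ periods separate any two runs. A set of on-periods with these properties is a *schedule*.

Put $c_i=p_i+h[i,n]$. A unit produced in $i$ for period $t\ge i$ costs $c_i-h[t,n]$. Given the schedule, it is optimal to produce $d_t$ in an on-period $i\le t$ with smallest $c_i$. Hence the problem is solvable in polynomial time by dynamic programming. A state records the period, the status of the machine, the time since the last switch and the cheapest on-period so far.

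Let $T\subseteq S\subseteq[1,l]$, where $T$ contains the first element of $S$, and let $i^-$ be the predecessor of $i$ in $S$. The $(l,S,T)$-inequality is

$$x([1,l]\setminus S)+\sum_{i\in T}d[i,l]\,y_i+\sum_{i\in S\setminus T}d[i,l]\,z[i^-+1,i]\ \ge\ d[1,l]. \tag{2.6}$$

These inequalities are valid for ELSS [4], and hence for $X$. With (2.1) they imply (2.2). Let $Q$ be the polytope defined by (2.1)–(2.6).

A *chain* is a list of intervals $R_r=[a_r,b_r]\subseteq[1,n]$ with weights $w_r>0$, such that $a_r$ and $b_r$ are nondecreasing in $r$ and each interval has at least $U$ periods or ends in $n$. It *represents* $(y,z)$ if

$$y_i=\sum_{r:\,i\in R_r}w_r,\qquad z_i=\sum_{r:\,a_r=i}w_r .$$

Let $H(S)$ be the total weight of the intervals that meet $S$. A represented pair satisfies (2.3) and (2.4), and (2.5) becomes $H([i-D,i])\le1$.

**Lemma 2.1.** Every real solution of (2.3) and (2.4) is represented by a chain.

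*Proof.* Put $Z_i=z[1,i]$ and $W_i=Z_i-y_i$. Both sequences are nonnegative and nondecreasing by (2.3), and $W_i\le Z_{i-U}$ by (2.4). For $0<\theta\le Z_n$ let

$$R(\theta)=\{i\in[1,n]: W_i<\theta\le Z_i\}.$$

Let $a$ be the first period with $Z_a\ge\theta$. For $a\le i\le\min\{n,a+U-1\}$ we have $W_i\le Z_{a-1}<\theta$. So $R(\theta)$ is an interval of the required length starting in $a$. Its ends are nondecreasing in $\theta$. Give each interval the measure of the values $\theta$ that produce it. Those containing $i$ then have weight $Z_i-W_i=y_i$, and those starting in $i$ have weight $Z_i-Z_{i-1}=z_i$. □

**Lemma 2.2.** Suppose a chain represents $(y,z)$. Then $(x,y,z)$ satisfies all inequalities (2.6) if and only if

$$x([1,l]\setminus S)\ \ge\ \sum_{t\le l}d_t\bigl(1-H(S\cap[1,t])\bigr)\qquad\text{for all } l \text{ and } S\subseteq[1,l]. \tag{2.7}$$

*Proof.* For $i\in S$ let $v_i$ be the weight of the intervals whose first period in $S$ is $i$. For the first element of $S$ we have $v_i=y_i$. For any other element, these are the intervals with $i^-<a_r\le i\le b_r$. Among the intervals with $a_r\le i$, each of the conditions $b_r\ge i$ and $a_r>i^-$ selects a final segment of the list. Thus $v_i=\min\{y_i,z[i^-+1,i]\}$.

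The minimum over $T$ of the two sums in (2.6) is therefore

$$\sum_{i\in S}d[i,l]v_i=\sum_{t\le l}d_tH(S\cap[1,t]).\qquad □$$

This gives a way to construct points. For each $t$ with $d_t>0$, select intervals of total weight one, and let each selected $R_r$ produce $w_rd_t$ in a period of $R_r\cap[1,t]$. At most $d_tH(S\cap[1,t])$ of this demand is then produced in $S$, so (2.1) and (2.7) hold. We say that the selected intervals *serve* $d_t$.

**Example.** Let $U=D=1$ and $d=(0,0,1)$. Give $\{1\},\{2\},\{3\}$ weight $\frac12$ each, and let $\{1\}$ and $\{3\}$ serve $d_3$. The point $x=(\frac12,0,\frac12)$, $y=z=(\frac12,\frac12,\frac12)$ lies in $Q$. It violates $x_2\ge z_2+z_3-y_3$. This inequality is valid for $X$, because its right-hand side is positive only for $y=(0,1,0)$.

A *target* is a set $S(t,\alpha)=\{i\le t: c_i\le\alpha\}$. We also put

$$F_r=g_{a_r}+f(R_r),\qquad F=\sum_rw_rF_r=\sum_i(f_iy_i+g_iz_i).$$

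**Lemma 2.3.** Let $p,h\ge0$, let $(x,y,z)\in Q$, and let a chain represent $(y,z)$. Then $H([1,t])\ge1$ whenever $d_t>0$, and the point costs at least

$$F+\sum_{t:\,d_t>0}d_t\lambda_t,\qquad\text{where }\ \lambda_t=\int_{h[t,n]}^\infty\bigl(1-H(S(t,\alpha))\bigr)^+\,d\alpha . \tag{2.8}$$

*Proof.* Let $S\subseteq[1,n]$. Apply (2.7) to $S\cap[1,l]$, where $l$ is the last period with $H(S\cap[1,l])<1$. This gives

$$x([1,n]\setminus S)\ge\sum_td_t\bigl(1-H(S\cap[1,t])\bigr)^+ ,$$

which is trivial if there is no such $l$. The choice $S=[1,n]$ proves the first claim.

Now take $S=\{i:c_i\le\alpha\}$ and integrate over $\alpha\ge0$. As $S(t,\alpha)$ is empty for $\alpha<h[t,n]$, we get $\sum_ic_ix_i\ge\sum_{t:\,d_t>0}d_t(h[t,n]+\lambda_t)$. The production and holding cost equals $\sum_ic_ix_i-\sum_td_th[t,n]$. □

For comparison, the cheapest way to supply a unit of $d_t$ from a schedule $Y$ costs the measure of

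$$\{\alpha\ge h[t,n]: Y\cap S(t,\alpha)=\emptyset\}. \tag{2.9}$$

**Lemma 2.4.** Let $r\le q$ and $\alpha\le\alpha'$. If $R_r$ meets $S(t,\alpha)$ and $R_q$ meets $S(t',\alpha')$, then $R_r$ meets $S(t',\alpha')$.

*Proof.* Take $i\in R_r\cap S(t,\alpha)$ and $j\in R_q\cap S(t',\alpha')$. If $i\le j$, then $i\in S(t',\alpha')$. Otherwise $a_r\le a_q\le j<i\le b_r$, so $j\in R_r$. □

## 3. The strength of the $(l,S,T)$-inequalities

Let OPT and LP be the minimum costs over $X$ and $Q$. We begin with two cases of equality. In proving them we may assume $p,h\ge0$. Indeed, replacing $(p,h)$ by $(c,0)$ and adding a common constant to all $p_i$ changes the objective only by a constant.

**Theorem 3.1.** If $D=1$ and $f,g\ge0$, then LP = OPT for every $U$.

*Proof.* Take an optimal point of $Q$ and a chain for it. There are finitely many distinct targets. Collecting equal ones writes (2.8) as $F+\sum_S\pi_S(1-H(S))^+$ with $\pi_S\ge0$. We leave out of this sum the targets $[1,t]$ with $d_t>0$, which have $H\ge1$. The remaining $\pi_S$ are finite.

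Consider the covering problem

$$\min\ \sum_rF_r\xi_r+\sum_S\pi_S\eta_S\quad\text{s.t.}\quad\sum_{r:\,R_r\cap S\ne\emptyset}\xi_r+\eta_S\ge1\ \text{ for every target }S,\quad\xi,\eta\ge0,$$

with $\eta_S$ absent for the targets left out. Taking $\xi=w$ shows that its value is at most LP.

A 0/1 matrix $A$ is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column. In that case all vertices of $\{v\ge0:Av\ge\mathbf 1\}$ are binary [3].

Take a square submatrix of our matrix with two ones in each row and column. It contains no $\eta$-column. Its last interval $R_q$ meets two of its targets, say $S(t,\alpha)$ and $S(t',\alpha')$ with $\alpha\le\alpha'$. By Lemma 2.4, the other interval meeting the first target also meets the second. These rows and columns form a $2\times2$ block of ones. Deleting it and repeating shows that the order is even. So the covering problem has a binary optimal solution.

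Let $Y$ be the union of the intervals with $\xi_r=1$. Since $D=1$, this is a schedule. Since $f,g\ge0$, its fixed cost is at most $\sum_rF_r\xi_r$. It meets $[1,t]$ whenever $d_t>0$, and by (2.9) its production and holding cost is at most $\sum_S\pi_S\eta_S$. □

The second case includes the Wagner–Whitin costs $c_1\ge\dots\ge c_n$, studied for ELSS by Pochet and Wolsey [8]. Its proof uses rounding with a common random shift, as in Bertsimas, Teo and Vohra [2].

**Proposition 3.2.** If $c_1\ge\dots\ge c_k\le\dots\le c_n$ for some $k$, then LP = OPT for all $U,D,f,g$.

*Proof.* Use the chain of Lemma 2.1 for an optimal point of $Q$. The interval $R(\theta)$ meets $[i,j]$ exactly for $\theta\in(W_i,Z_j]$, a range of length $H([i,j])$.

Draw $\theta$ uniformly from $(0,1]$ and take those of $R(\theta),R(\theta+1),\dots$ that are defined. By (2.5), no two of them meet the same set $[i-D,i]$. They are therefore the runs of a schedule, whose expected fixed cost is $F$. Every nonempty target $S$ is an interval, so it is missed with probability $(1-H(S))^+$. By (2.9) the expected total cost is (2.8). □

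Let $\Gamma=\Gamma(n,U,D)$ be the least number such that $\mathrm{OPT}\le\Gamma\cdot\mathrm{LP}$ for all nonnegative demands and costs. By Theorem 3.1, $\Gamma(n,U,1)=1$. Put $\rho=U+D$ and $N=\lceil n/\rho\rceil$.

**Theorem 3.3.** For $D\ge2$,

$$D^{\lfloor (n-1)/(U+2D-2)\rfloor}\ \le\ \Gamma\ \le\ 16N^2D^{N+2}.$$

In particular $\Gamma=D^{\Theta(n/\rho)}$ for $n\ge2\rho$, with absolute constants. For $D=2$, the ratio is $2^{n/\rho}$ up to a factor $O(N^2)$.

*Proof of the upper bound.* We may assume that some demand is positive. Below, $t$ ranges over the periods with $d_t>0$. Take an optimal point of $Q$ and a chain for it. Every interval starting in $[i-\rho+1,i]$ meets $[i-D,i]$, so by (2.5) the whole chain has weight at most $N$. Let

$$\delta=\frac1{4ND^{N+1}}.$$

**Choice of the targets.** Put $\alpha_t=h[t,n]+\lambda_t/\delta$, and let $G_t$ be the set of indices of the intervals meeting $S(t,\alpha_t)$. The integrand in (2.8) is nonincreasing and right-continuous. Its value at $\alpha_t$ is thus at most $\delta$, so $G_t$ has weight at least $1-\delta$.

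Call $r$ *cheap* if $F_r\le F/\delta$. The other indices have total weight at most $\delta$. Say that $r<q$ *clash* if $a_q-D\le b_r\le a_q-2$, that is, if between $1$ and $D-1$ periods separate $R_r$ from $R_q$. An increasing sequence of cheap indices is *admissible* if no two consecutive members clash. The union of its intervals is a schedule. We shall find an admissible sequence that meets every $G_t$.

**Usable and blocked indices.** Call $q$ *usable* if some admissible sequence ending in $q$ meets every $G_t$ with $\max G_t<q$. Fix such a sequence for each usable index. Call $q$ *blocked* if it is cheap but not usable. We have the following property.

(∗) If $r\in G_t$ is usable, its sequence meets every $G_{t'}$ with $\alpha_{t'}\ge\alpha_t$.

If $\max G_{t'}<r$, this holds by definition. Otherwise $r\in G_{t'}$ by Lemma 2.4.

Call period $a$ *critical* if a blocked interval starts in it, and let $q$ be the first such interval. Some $t$ has $\max G_t<q$, since otherwise $q$ alone would show that $q$ is usable. Among these $t$ choose one with smallest $\alpha_t$, and put $G=G_t$. Every usable $r\in G$ clashes with $q$. Otherwise we could append $q$ to the sequence of $r$, and $q$ would be usable by (∗).

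Let $\mu(i)$ be $2\delta$ plus the weight of the blocked intervals that start in period $i$ or earlier. We derive two facts about a critical period $a$.

i) *The intervals ending in $[a-D,a-2]$ have weight at least $1-\mu(a-1)$.*

They include all usable members of $G$. By the choice of $q$, the blocked members of $G$ start before $a$. Subtracting these and the indices that are not cheap from the weight $1-\delta$ gives the claim.

ii) $\mu(a)-\mu(a-1)\le\mu(a-\rho)$.

A member of $G$ that misses $[a-D,a]$ ends before $a-D$. It does not clash with $q$, so it is not usable. It has at least $U$ periods, so it starts no later than $a-\rho$. Hence the members of $G$ that meet $[a-D,a]$ have weight at least $1-\mu(a-\rho)$. The blocked intervals starting in $a$ also meet $[a-D,a]$, and they lie outside $G$ because their indices are at least $q$. Now use $H([a-D,a])\le1$.

**Counting the critical periods.** Put $K=(D-1)N$. Cut the horizon into $N$ blocks of $\rho$ periods, the last possibly shorter. Suppose that $[1,i]$ contains at most $K$ critical periods, $K_j$ of them in block $j$. By ii) and the inequality of the arithmetic and geometric means,

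$$\mu(i)\le2\delta\prod_{j=1}^N(1+K_j)\le2\delta D^N=\frac1{2ND}. \tag{3.1}$$

If there were more than $K$ critical periods, we could sum i) over the first $K+1$ of them. Each interval would be counted at most $D-1$ times, giving

$$(K+1)\Bigl(1-\frac1{2ND}\Bigr)\le(D-1)N=K.$$

This is false, since $K+1\le ND$. Hence (3.1) holds for $i=n$.

The indices that are not usable thus have weight at most $\mu(n)-\delta<1-\delta$. So a set $G_t$ with smallest $\alpha_t$ contains a usable index. By (∗), its sequence meets all the sets $G_{t'}$.

**The cost.** Let $Y$ be the resulting schedule. It supplies each $d_t$ at a unit cost of at most $\lambda_t/\delta$. Take a minimal subfamily of the sequence with union $Y$. No period lies in three of its intervals, and at most one of them ends in $n$. Their number is therefore at most

$$2n/U+1\le2N(D+1)+1\le4ND.$$

All are cheap, so the fixed cost of $Y$ is at most $4NDF/\delta$. Lemma 2.3 now gives $\mathrm{OPT}\le(4ND/\delta)\,\mathrm{LP}=16N^2D^{N+2}\,\mathrm{LP}$. □

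*Proof of the lower bound.* Let $0<\varepsilon<1$, $\sigma\ge U+2D-2$, $m\ge1$ and $n\ge m\sigma+1$. We define an instance $I(\sigma,m)$ with $m$ *rounds*. Round $u\in[1,m]$ has origin $e=u\sigma-2D+2$. It contains

- the *early* periods $e+1,\dots,e+D-1$,
- the *barrier* $e+D$,
- the *late* periods $e+D+1,\dots,e+2D-1$.

For $1\le j<D$, the periods $e+j$ and $e+D+j$ form *pair* $j$ of the round. Number all pairs chronologically by $\nu=1,\dots,M$, where $M=m(D-1)$.

Let $g=h=0$. Let $f_i=1$ in period $1$ and in the barriers, and $f_i=0$ elsewhere. Let $p_i=0$ in period $1$ and in the late periods, $p_i=\varepsilon^\nu$ in the early period of pair number $\nu$, and $p_i=1$ elsewhere.

Pair number $\nu$ has a demand $\varepsilon^{1-\nu}$, placed in the period just before its late period. There is a *final* demand $\varepsilon^{-M}$ in the last late period $m\sigma+1$. All other demands are zero.

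**The integer optimum is at least 1.** Suppose a solution costs less. Then period $1$ and the barriers are off. Every positive price is at least $\varepsilon^M$, so the final demand forces some late period to be on. Let the first one be $e+D+j$, in pair number $\nu$.

Part of the demand of this pair must be produced at a price below $\varepsilon^{\nu-1}$. No period of price zero is on in time, so one of $e+j,\dots,e+D-1$ is on. The barrier then lies in a gap of at most $D-1$ periods between two runs, a contradiction.

**A fractional solution.** Take $\sigma=U+2D-2$. In each round let $E_j$ be the $U$ periods ending in $e+j$, and let $L_j$ be the $U$ periods starting in $e+D+j$, cut off at $n$.

Give the *initial* interval $[1,U]$ weight $D^{-m}$. In round $u$ put $\omega=D^{u-1-m}$. Give weight $1-(D-1)\omega$ to $E_{D-1}$, and weight $\omega$ to the other $E_j$ and to every $L_j$. Then:

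- $E_j,\dots,E_{D-1}$ have total weight $1-j\omega$;
- the initial interval and the $L$-intervals of the earlier rounds have total weight $\omega$;
- the initial interval and all $L$-intervals have total weight $1$.

These intervals form a chain. For this chain, (2.5) says that weight at most one starts in any window of $\rho$ consecutive periods. It suffices to check windows that end at a start.

With $a=(u-1)\sigma+1$, the interval $E_j$ starts in $a+j$ and $L_j$ starts in $a+j+\rho-1$. Everything before round $u$ starts no later than $a$. The window ending at the start of $L_j$ thus contains the starts of $E_j,\dots,E_{D-1},L_1,\dots,L_j$, of weight one.

The $E$-intervals of earlier rounds start no later than $a-\rho+1$. The window ending at the start of $E_j$ misses those starts, so its weight is at most $(1-\omega)+\omega$. Hence (2.5) holds.

Serve the demand of pair $j$ of round $u$ by $E_j,\dots,E_{D-1}$, by $L_1,\dots,L_{j-1}$, by the $L$-intervals of earlier rounds and by the initial interval. Their weight is $(1-j\omega)+(j-1)\omega+\omega=1$. Let $E$-intervals produce in their last period and the others in their first. This costs at most $\varepsilon$. Serve the final demand at no cost by the initial interval and all $L$-intervals.

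The resulting point lies in $Q$. No interval contains a barrier, and only the initial one contains period $1$. Hence $\mathrm{LP}\le D^{-m}+M\varepsilon$. Take $m=\lfloor(n-1)/\sigma\rfloor$ and let $\varepsilon\to0$. If this $m$ is zero, there is nothing to prove. □

## 4. Plant location reformulations

Let $x_{it}$, for $i\le t$, be the part of $d_t$ produced in period $i$, so that $x_i=\sum_{t\ge i}x_{it}$. For a set $J$ of periods, let $X_J$ consist of the vectors $((x_{it})_{t\in J,\,i\le t},y,z)$ in which $(y,z)$ is a binary solution of (2.3)–(2.5) and

$$\sum_{i\le t}x_{it}=d_t,\qquad0\le x_{it}\le d_ty_i\qquad(t\in J,\ i\le t).$$

The relaxation $\mathrm{PL}_k$ requires, for every $J$ with $|J|\le k$, that the corresponding subvector lie in $\operatorname{conv}X_J$.

Thus $\mathrm{PL}_1$ contains every inequality valid for a one-demand model. Among these are Wolsey's inequalities [11]

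$$\sum_{i=i_1}^{i_2}x_{it}\le d_t\bigl(y_{i_1}+z[i_1+1,i_2]\bigr)\qquad(i_1\le i_2\le t),$$

which, with the demand equations and nonnegativity, imply (2.6) by [4]. So the worst-case ratio $\Gamma_k$ of $\mathrm{PL}_k$, again over nonnegative data, is at most $\Gamma$. For ELSS, one demand at a time gives an exact formulation. With a down time of two or more, no fixed number does.

**Theorem 4.1.** For $D\ge2$ and $k\ge1$,

$$\Gamma_k\ \ge\ (2D-2)^V,\qquad V=\Bigl\lfloor\frac{n-1}{2k(2U+3D-3)}\Bigr\rfloor .$$

Hence $\Gamma_k=D^{\Theta(n/\rho)}$ for $n\ge6k\rho$, with constants depending only on $k$.

*Proof.* Assume $V\ge1$. Take the instance $I(\sigma,m)$ with $\sigma=2U+3D-3$ and $m=2kV$. We know that $\mathrm{OPT}\ge1$. Define $E_j$ and $L_j$ as before, and put $E_0=L_D=\emptyset$.

*Pattern* $j\in[1,D]$ of a round is the set $E_{j-1}\cup L_j$. When both parts are nonempty, exactly $D$ periods separate them. By the choice of $\sigma$, at least $D$ periods separate intervals of different rounds, and the same holds for the initial interval and the first round. So any choice of one pattern per round, with or without the initial interval, is a schedule. It avoids all barriers.

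Consider the demand of pair $j$ in some round. Under a pattern $j'<j$ we produce it in the first period of $L_{j'}$. Under a pattern $j'>j$ we produce it in the last period of $E_{j'-1}$. Either way it costs at most $\varepsilon$. Only pattern $j$ needs help from outside the round.

Group the rounds into $V$ consecutive *levels* of $2k$ rounds, and put $\omega_v=(2D-2)^{v-V}$. Fix $J$ with $|J|\le k$. We construct a random schedule on the probability space $[0,1]$.

Level $0$ has a single event, of probability $\omega_0$, on which the initial interval is used. In level $v\ge1$, each pair gets an event of probability $\omega_{v-1}/k$, and the events of one level will be disjoint. Their total probability is $(2D-2)\omega_{v-1}=\omega_v\le1$. A round uses pattern $j<D$ on the event of its pair $j$, and pattern $D$ otherwise.

Place the events level by level. Call a pair *marked* if the period of its demand belongs to $J$. Cut each event of level $v-1$ into $k$ equal parts. The $i$-th marked pair of level $v$ receives the union of the $i$-th parts, which has the required probability. Place the other events of level $v$ disjointly in the remaining space.

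On the event of a marked pair, exactly one event of the previous level occurs. That event turns on an earlier period of price zero, namely its late period or period $1$. We produce the demand of the marked pair there. Since $\omega_V=1$, exactly one event of level $V$ always occurs, and we produce the final demand in its late period.

This defines a random point of $X_J$. The expectation of $(y,z)$ does not depend on $J$. For a fixed $t$, the expectation of $(x_{it})_{i\le t}$ is the same for all $J$ containing $t$, because a marked event always takes the fraction $1/k$ of each event of the previous level. These expectations therefore form one point of $\mathrm{PL}_k$. Its cost is at most $\omega_0+M\varepsilon$. Let $\varepsilon\to0$. □

## 5. Facets of the convex hull

In this section all demands equal one. For the schedule $[1,n]$, the feasible vectors $x$ span the hyperplane $x[1,n]=n$. So all production coefficients are equal in any equation valid for $X$. The production coefficients of a facet are therefore determined up to a positive factor and a common additive constant. In every inequality defining $Q$ they take at most two values.

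**Theorem 5.1.** Let $U,D\ge1$, and let all demands equal one.

i) For any integers $0=\pi_0<\pi_1<\dots<\pi_q$, there are a horizon $n$ and a facet-defining inequality of $\operatorname{conv}X$ in which every $\pi_j$ is the coefficient of a production variable.

ii) For any integer $M\ge2$, the coefficients $0$, $1$ and $M$ occur together in such an inequality for some $n\le\max\{U,D\}\,(18\log_2(M+1)+1)$.

*Proof.* First let $U=D=1$. We may assume $q\ge2$. We construct a face on which a set of optimal solutions forces the coefficients.

Put $\Delta_j=\pi_j-\pi_{j-1}$ and $r_0=0$. For $j=1,\dots,q-1$ choose positive integers $r_j,e_j$ with

$$r_j\Delta_{j+1}=e_j\Delta_j=:\phi_j,\qquad e_j\ge r_{j-1}+2. \tag{5.1}$$

A sufficiently large multiple of $(\Delta_j,\Delta_{j+1})$ will do for $(r_j,e_j)$.

**Choice of the face.** Let $t_q=1$, $t_{q-1}=4+r_{q-1}$, and $t_{j-1}=t_j+e_j+1$ for $j=q-1,\dots,1$. Let $n=t_0$. For $1\le j<q$ define

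$$A_j=[t_j-r_j,\,t_j-1],\qquad B_j=[t_j,\,t_j+1].$$

By (5.1), at least one period separates any two of the sets $\{1,2\}$, $A_{q-1}\cup B_{q-1},\dots,A_1\cup B_1$, $\{n\}$. We give prices to some periods:

| period | $1$ | $2$ | $t_j-r_j$ | $t_j$ | $t_j+1$ | $n$ |
|---|---|---|---|---|---|---|
| price | $\pi_q$ | $0$ | $\pi_j$ | $\pi_j$ | $\pi_{j-1}$ | $0$ |

Impose the following conditions. Unpriced periods produce nothing. Period $n$ is on. Periods outside the sets just listed are off. The vector $y$ is constant on each $A_j$ and on each $B_j$.

Each condition makes valid inequalities tight. In particular, $y_i=y_{i-1}$ means that both inequalities (2.3) are tight. So the conditions define a face $G$ of $\operatorname{conv}X$. Period $1$ is always on, since $d_1=1$.

**Choice of the objective.** Put $I_j=[t_j,t_{j-1}-1]$ for $1\le j\le q$, and

$$\Omega=\sum_{j=1}^q\pi_j|I_j|-\sum_{j=1}^{q-1}\phi_j .$$

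Let $\Psi$ be the production cost at the above prices plus

$$(\Omega-\pi_q)\,y_2+\sum_{j=1}^{q-1}\phi_j\,(y_{t_j}-z_{t_j}).$$

On $G$, the last sum charges $\phi_j$ exactly when $A_j$ and $B_j$ are both on. We claim that the minimum of $\Psi$ on $G$ is $\Omega$.

*Case 1: $y_2=1$.* The first unit costs $\pi_q$, so $\Psi\ge\Omega$. Equality holds if $x=(1,n-1,0,\dots,0)$ and no $j$ has both $A_j$ and $B_j$ on.

*Case 2: $y_2=0$.* Compare the production cost with $\sum_j\pi_j|I_j|$. A demand in $I_j$ costs at least $\pi_{j-1}$. It can cost less than $\pi_j$ in only two ways: it is among the last $e_j$ demands of $I_j$ and $B_j$ is on, or it is among the last $r_{j-1}$ and $A_{j-1}$ is on. (There is no $B_q$ and no $A_0$.) By (5.1), each of $A_j$ and $B_j$ thus saves at most $\phi_j$. Using both is charged $\phi_j$, so $\Psi\ge\Omega$.

For $0\le k<q$, let $Y_k$ be the schedule made of periods $1$ and $n$, the sets $A_j$ with $j>k$, and the sets $B_j$ with $j\le k$. For $k\ge1$ let $Y_k'=Y_k\cup A_k$. In these schedules the price $\pi_j$ is available throughout $I_j$, and $B_j$ and $A_{j-1}$ are never both on. All the savings are therefore realized in full. Producing each demand in any cheapest available period gives $\Psi=\Omega$.

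**The coefficients are forced.** Let $\alpha x+\beta y+\gamma z$ be any linear function that is constant on the minimizers of $\Psi$ in $G$.

Start from the solution of Case 1 with only $1$, $2$ and $n$ on, and add a single run $A_j$ or $B_j$. This shows that each such run contributes zero to $\beta y+\gamma z$. Hence $\beta y+\gamma z$ has the same value for all the schedules $Y_k$.

In $Y_j'$, the demand of period $t_j$ can be produced in $t_j-r_j$ or in $t_j$. In $Y_{q-1}$, the demand of period $t_{j-1}$ can be produced in $t_j+1$ or in $t_{j-1}$. So, apart from period $2$, every period of price $\pi_j$ has the coefficient $\alpha^{(j)}:=\alpha_{t_j}$.

Passing from $Y_k$ to $Y_{k-1}$ moves $r_k$ units from price $\pi_{k+1}$ to price $\pi_k$, and $e_k$ units from price $\pi_{k-1}$ to price $\pi_k$. No other unit changes price. Therefore

$$r_k\bigl(\alpha^{(k+1)}-\alpha^{(k)}\bigr)=e_k\bigl(\alpha^{(k)}-\alpha^{(k-1)}\bigr)\qquad(1\le k<q).$$

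With (5.1) this gives

$$\alpha^{(j)}=\alpha^{(0)}+\kappa\pi_j\quad(0\le j\le q),\qquad\kappa=\frac{\alpha^{(1)}-\alpha^{(0)}}{\pi_1}. \tag{5.2}$$

**Passing to a facet.** Add to $\Psi$ a large multiple of the slacks of the inequalities defining $G$. As $\operatorname{conv}X$ has finitely many vertices, this turns $\Psi\ge\Omega$ into an inequality valid for all of $X$. It is tight on the minimizers and has $\kappa=1$.

Up to a valid equation, it is a positive combination of facet-defining inequalities, each tight on all the minimizers. These satisfy (5.2). Since $\kappa$ is linear in $\alpha$ and vanishes for equations, one of them has $\kappa>0$. Subtract $\alpha^{(0)}$ times $x[1,n]=n$ from it and divide by $\kappa$. The coefficient of $x_{t_j}$ becomes $\pi_j$. This proves i) for $U=D=1$.

**A short horizon.** Every positive integer $M$ can be written as $\sum_{i=0}^b\epsilon_i2^i$ with all $\epsilon_i\in\{1,2\}$: choose $\epsilon_0$ by parity and repeat with $(M-\epsilon_0)/2$. Let $\Delta_1\le\dots\le\Delta_q$ list each $2^i$ exactly $\epsilon_i$ times. Then $\pi_1=1$, $\pi_q=M$ and $q\le2\log_2(M+1)$.

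Take $(r_j,e_j)=(4,8)$ if $\Delta_{j+1}=2\Delta_j$, and $(r_j,e_j)=(6,6)$ if $\Delta_{j+1}=\Delta_j$. The second case never occurs twice in succession, so (5.1) holds. Moreover $n\le10+9(q-1)=9q+1$. This proves ii) for $U=D=1$.

**General $U$ and $D$.** Replace each period by a group of $\tau=\max\{U,D\}$ periods. Consider the face on which $y$ is constant within each group and only the first period of a group produces. Every on/off choice for the groups respects the up and down times. This face is thus a linear copy of the polytope for $U=D=1$, with $x$ multiplied by $\tau$. Define $G$ and $\Psi$ in this copy. Then (5.2) holds for the first periods of the groups, and $\Psi$ has $\kappa>0$, so the passage to a facet is unchanged. □

We have not obtained a complete list of the facets. The exact exponential growth rate of $\Gamma$ for $D\ge3$ also remains open.
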